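# On the damping that keeps networks of semi-passive oscillators with mismatched storage functions bounded over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazri, Panteley and Loría proved that semi-passive systems coupled through their full state have bounded solutions on every directed graph with a spanning tree. Their hypothesis forces all units to share one storage function. We determine how far it can be relaxed for damped mechanical oscillators whose restoring forces deviate from a common linear one by a relative amount $\delta<1$. Their result covers damping rates above $\delta/2$, and we show that no lower threshold works for all network sizes. For $N\ge3$ nodes the worst-case threshold has order $\min\{\delta,N\delta^2\}$, and we find its exact asymptotics as $N\to\infty$ and $\delta\to0$. A fixed graph tolerates some mismatch, at all gains and all positive damping rates, if and only if its root component is reversible. The examples have two or four degrees of freedom per unit.

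**Theorem 1.** *Let the units*

$$\dot x_j=f_j(x_j)+u_j,\qquad f_j(x):=\begin{bmatrix}q\\-\nabla U_j(p)\end{bmatrix}-\alpha x+b_j(x),\qquad x=(p,q)\in\mathbb R^d\times\mathbb R^d,\tag{1}$$

*be coupled by*

$$u_j=-\gamma\sum_l a_{jl}(x_j-x_l),\qquad a_{jl}\ge0,\tag{2}$$

*over a directed graph $G$ with a spanning tree. Here $\alpha,\gamma>0$, the maps $b_j$ and $\nabla U_j$ are locally Lipschitz, $b_j$ is bounded, $U_j(0)=0$, and, for some $\delta\in(0,1)$,*

$$|\nabla U_j(p)-p|\le\delta|p|\qquad\text{for all }p.\tag{3}$$

*Let $\alpha_N(\delta)$ be the supremum of the $\alpha$ for which some such network, with at most $N$ nodes and any $d$, has an unbounded solution. Define $\alpha_N^{\rm q}(\delta)$ in the same way, allowing only quadratic potentials $U_j$.*

*(i) For every $\delta\in(0,1)$, both $\alpha_N(\delta)$ and $\alpha_N^{\rm q}(\delta)$ tend to $\delta/2$ as $N\to\infty$.*

*(ii) There is an absolute constant $c>0$ such that, for all $N\ge3$ and $\delta\in(0,1)$,*

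$$c\min\{\delta,N\delta^2\}\le\alpha_N^{\rm q}(\delta)\le\alpha_N(\delta)\le\min\{\delta/2,\,N\delta^2\}.$$

*(iii) As $N\to\infty$ and $\delta\to0$, at any relative speed,*

$$\alpha_N(\delta)\sim\frac12\left(\sqrt{\delta^2+\frac{\pi^2}{N^2}}-\frac\pi N\right),\qquad \alpha_N^{\rm q}(\delta)\sim\frac12\left(\sqrt{\delta^2+\frac{4\pi^2}{N^2}}-\frac{2\pi}N\right).\tag{4}$$

*Directed rings with $d=4$ attain both asymptotics.*

*(iv) Fix $G$ and its weights. Call a strongly connected component reversible if there are $\mu_j>0$ with $\mu_ja_{jl}=\mu_la_{lj}$ for all its nodes $j,l$.*

- *If the root component is reversible, there is $\delta_G>0$ such that all solutions are bounded whenever $\delta\le\delta_G$, for all $\alpha$, $\gamma$ and $d$. If every component is reversible, this holds for all $\delta<1$.*
- *If the root component is not reversible, then for every sufficiently large $\gamma$ there are $c_0,\delta_0>0$ with the following property. Whenever $\delta\le\delta_0$ and $\alpha\le c_0\delta^2$, some quadratic potentials with $d=2$, and $b_j=0$, produce an unbounded solution.*

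**Remark 1.** The boundedness result of [1] assumes that $\dot V_j\le x_j^\top u_j-H_j(x_j)$, with $H_j$ positive outside a ball. Its gain-uniform strengthening [2] assumes the same, up to normalization. Since $u_j$ is arbitrary, this inequality forces $\nabla V_j(x)=x$. The vector fields may differ, but every storage function is $|x|^2/2$ plus a constant.

The units (1) are strictly semi-passive with respect to their own energies $V_j:=U_j(p)+|q|^2/2$, for every $\alpha>0$. Indeed, with $y_j:=\nabla V_j(x_j)$,

$$\dot V_j\le y_j^\top u_j-\alpha(1-\delta)|x_j|^2+2|x_j|\sup|b_j|,\qquad |y_j-x_j|\le\delta|x_j|.$$

Thus $\delta$ measures the distance between the passive output and the coupled signal. The hypothesis of [1] holds throughout this class when $\alpha>\delta/2$. By (i), that threshold cannot be lowered in a statement valid for all graphs. By (iv), an arbitrarily small mismatch can destroy boundedness on a directed triangle, whereas no $\delta<1$ does so on an undirected graph.

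When $N\delta\to0$, the thresholds (4) become $N\delta^2/(4\pi)$ and $N\delta^2/(8\pi)$, so nonlinear restoring forces require twice the damping of linear ones. The lower bounds apply to any class of units containing (1). The upper bounds are claimed only for (1).

**Remark 2.** Seyboth *et al.* [3] showed that diffusive coupling stabilizes non-identical harmonic oscillators in skew-symmetric form, where the storage function is again common. Weinberger [4] gave an example in which equal diffusion of all components produces blow-up.

For linear units, (1)–(2) has the form of the first-moment equations of an oscillator whose stiffness follows a Markov chain. The weak-noise expansion of such moments, and its link with parametric resonance, are classical [5]. Markovian and arbitrary switching are compared in [6], for a different growth exponent. The instability in (iv) is of the kind caused by circulatory forces at equal frequencies [7]. To my knowledge, the thresholds in (ii)–(iii) and the criterion in (iv) are new.

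*Proof of Theorem 1:* We obtain the upper bounds one strongly connected component at a time, using the cascade argument of [1] and the left-eigenvector weights of [8]. The lower bounds come from explicit growing solutions. The auxiliary lemmas are proved afterwards.

Let $N\ge3$ bound the number of nodes, let $L$ be the Laplacian of $G$, and put

$$\beta:=\pi/N,\qquad \hat\alpha:=\alpha\cos\beta,\qquad\hat\beta:=\sin\beta,\qquad W_j(p):=U_j(p)-|p|^2/2 .$$

By (3), $|\nabla W_j(p)|\le\delta|p|$ and $|W_j(p)|\le\delta|p|^2/2$. All solutions exist for $t\ge0$, because the vector field grows at most linearly.

Order the components so that $L$ is block lower triangular [1, Lemma 2]. The stacked states of one component obey

$$\dot p=q-(A+\alpha)p+w_1,\qquad\dot q=-p-\nabla W(p)-(A+\alpha)q+w_2,\qquad A:=\gamma(L_0+D).\tag{5}$$

Here $L_0$ is the Laplacian of the component, and $D\ge0$ is diagonal and vanishes only for the root component. These matrices act on the node index. The vector $\nabla W(p)$ stacks the $\nabla W_j(p_j)$, and $w=(w_1,w_2)$ collects the $b_j$ and the signals from earlier components.

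Let $\mu>0$ satisfy $\mu^\top L_0=0$ and $\sum_j\mu_j=1$. We use the inner product $\langle y,z\rangle:=\sum_j\mu_jy_j^*z_j$ and its norm $\|\cdot\|$. Then

$$\operatorname{Re}\langle z,L_0z\rangle=\tfrac12\sum_{j,l}\mu_ja_{jl}|z_j-z_l|^2,\tag{6}$$

and the component is reversible exactly when $L_0$ is self-adjoint.

Call a $C^1$ function $\mathcal V$ a *certificate* for (5) if, for some $k_1,k_2>0$,

$$k_1\|x\|^2\le\mathcal V\le k_2\|x\|^2,\qquad\|\nabla\mathcal V\|\le k_2\|x\|,\qquad\dot{\mathcal V}\le-k_1\|x\|^2\ \text{ when }w=0 .$$

A bounded $w$ adds only $O(\|x\|)$ to $\dot{\mathcal V}$, so it yields bounded solutions. By induction along the cascade, all solutions of the network are bounded if every component has a certificate. When $\alpha>\delta/2$, the function $\|x\|^2$ is one, by (6) and $|\langle q,\nabla W\rangle|\le\frac\delta2\|x\|^2$. For smaller damping we use the next two lemmas.

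**Lemma 1.** *A reversible component has a certificate for all $\alpha>0$ and $\delta<1$. A component with $D\ne0$ has one for all $\alpha>0$, provided that $\delta$ is below a positive number depending only on $L_0$ and $D$.*

**Lemma 2.** *Let $m:=\hat\alpha(\hat\alpha+\hat\beta)$. Every component has a certificate under any one of these conditions:*

*(a) $m>\delta^2$;*

*(b) for some $\varepsilon\in(0,\frac14)$ we have $\hat\beta\le\varepsilon^2/2$, $\delta\le\varepsilon^3$ and $(1-4\varepsilon)m\ge(1+\delta)\delta^2/4$;*

*(c) the potentials are quadratic and $\hat\alpha\big(\hat\alpha+(2-\delta)\hat\beta\big)>\delta^2/4$.*

For the lower bounds we take $b_j=0$ and $W_j$ positively homogeneous of degree two. If $p(t)$ solves

$$\Big(\frac{d}{dt}+\gamma L\Big)^2p+p+\nabla W(p)=0,\tag{7}$$

then $e^{-\alpha t}(p,\ \dot p+\gamma Lp)$ solves (1)–(2). Hence a solution of (7) that grows like $e^{\sigma t}$ gives an unbounded network solution for every $\alpha<\sigma$. For quadratic potentials a complex solution suffices, since we may take its real or imaginary part.

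We shall use the planar potentials

$$W_j(p)=\frac\delta2\,p^\top E(e_j)p,\qquad E(e):=\begin{bmatrix}\operatorname{Re}e&\operatorname{Im}e\\\operatorname{Im}e&-\operatorname{Re}e\end{bmatrix},\qquad e_j\in\mathbb C,\quad|e_j|\le1.\tag{8}$$

They satisfy (3). With $v:=(1,\mathrm i)^\top$ we have $E(e)v=e\bar v$ and $E(e)\bar v=\bar ev$.

On the directed ring, $(Lx)_j=x_j-x_{j+1}$ with indices modulo $N$. The vector $(\exp(2\mathrm i\beta j))_j$ is an eigenvector of $\gamma L$ with eigenvalue

$$\lambda=\nu(\tan\beta-\mathrm i),\qquad\nu:=\gamma\sin2\beta .\tag{9}$$

Any $\nu>0$ can be obtained by choosing $\gamma$.

*Statement (i).* On the ring, use (8) with $e_j=\exp(2\mathrm i\beta j)$. Substituting $p_j=e^{st}(\xi v+\eta e_j\bar v)$ in (7) gives

$$(s^2+1)\xi+\delta\eta=0,\qquad\big((s+\lambda)^2+1\big)\eta+\delta\xi=0 .$$

A nonzero solution exists when $(s^2+1)((s+\lambda)^2+1)=\delta^2$.

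Let $\omega:=\sqrt{1-\delta^2/4}$ and $\nu:=2\omega$, so that $\lambda\to-2\mathrm i\omega$ as $N\to\infty$. In the limit, $s=\delta/2+\mathrm i\omega$ is a root, because $|s|=1$, $s^2+1=\delta s$ and $s+\lambda=\bar s$. Continuity of the roots gives $\liminf_N\alpha_N^{\rm q}(\delta)\ge\delta/2$. Since $\alpha_N^{\rm q}\le\alpha_N\le\delta/2$, this proves (i).

*Statement (iv).* The first assertion follows from Lemma 1. The root component evolves independently of the others, so the second follows from the next lemma.

**Lemma 3.** *Let $G$ be strongly connected and not reversible. For every sufficiently large $\gamma$ there are numbers $e_j$ and $c_1>0$ such that, for all sufficiently small $\delta$, (7)–(8) has a solution $e^{st}\hat p\neq0$ with $\operatorname{Re}s\ge c_1\delta^2$.*

*Statement (iii).* The examples couple the synchronous oscillation of the ring to a travelling wave whose frequency is $k$ times larger.

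**Lemma 4.** *Fix an integer $k\ge1$. For all $N\ge5$ and $\sigma>0$ there are a gain $\gamma$, a number $\Delta>0$, and functions $W_j$ on $\mathbb R^4$ such that (7) on the directed ring has a solution with $|p_j(t)|=Ce^{\sigma t}$, $C>0$. The $W_j$ are positively homogeneous of degree two, have Lipschitz gradients, and satisfy $|\nabla W_j(p)|\le\Delta|p|$. For $k=1$ they are quadratic. As $\sigma\to0$ and $N\to\infty$,*

$$\Delta^2=(4+o(1))\,\sigma(\sigma+\beta)\,\frac{\sigma+(k+1)\beta}{\sigma+k\beta}.\tag{10}$$

The right-hand sides of (4) are the positive roots $\phi_1,\phi_2$ of $\phi_r(\phi_r+r\beta)=\delta^2/4$, for $r=1,2$. Both are at most $\delta/2$.

Fix $\tau>1$. If $\alpha\ge\tau\phi_1$, then $m\ge(1-o(1))\alpha(\alpha+\beta)\ge(\tau-o(1))\delta^2/4$. Choose $\varepsilon$ with $(1-4\varepsilon)\tau>1$. Then Lemma 2(b) applies to all such $\alpha$ once $N$ is large and $\delta$ is small, so eventually $\alpha_N\le\tau\phi_1$. In the same way, Lemma 2(c) eventually gives $\alpha_N^{\rm q}\le\tau\phi_2$.

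Now fix $\tau\in(0,1)$ and choose $k$ with $\tau(1+1/k)<1$. For $\sigma=\tau\phi_1$, (10) yields

$$\Delta^2\le(1+o(1))\,\tau(1+1/k)\,\delta^2,$$

which is eventually less than $\delta^2$. Hence eventually $\alpha_N\ge\tau\phi_1$. For $k=1$, (10) reads $\Delta^2=(4+o(1))\sigma(\sigma+2\beta)$, and the choice $\sigma=\tau\phi_2$ eventually gives $\alpha_N^{\rm q}\ge\tau\phi_2$. Letting $\tau\to1$ from both sides proves (iii).

*Statement (ii).* For $N\ge3$ we have $N\sin(2\pi/N)>2$. Thus $\alpha\ge N\delta^2$ implies $m\ge\frac\alpha2\sin2\beta>\delta^2$, and Lemma 2(a) gives the upper bound.

By (iii), there are $N_1$ and $\delta_1$ such that the lower bound holds for $N\ge N_1$ and $\delta\le\delta_1$. After decreasing $\delta_1$, statement (iv) for the directed triangle gives $\alpha_3^{\rm q}(\delta)\ge c_0\delta^2$ for $\delta\le\delta_1$. Since $\alpha_N^{\rm q}(\delta)$ is nondecreasing in $N$ and in $\delta$, this covers the cases $N<N_1$ and $\delta>\delta_1$, with a smaller $c$. ∎

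*Proof of Lemma 1:* Set $w=0$ and suppose first that the component is reversible. Then $B:=A+\alpha$ is self-adjoint and $B\ge\alpha$. In terms of the velocity $z:=q-Bp$, (5) reads

$$\dot p=z,\qquad\dot z=-2Bz-B^2p-\nabla U(p).$$

Define

$$\mathcal V:=\tfrac12\|z\|^2+\tfrac12\|Bp\|^2+\sum_j\mu_jU_j(p_j)+\alpha\langle p,z\rangle+\alpha\langle p,Bp\rangle .$$

The last two terms add up to at least $-\frac14\|z\|^2$, so $\mathcal V\ge\frac14\|z\|^2+\frac{1-\delta}2\|p\|^2$. Moreover,

$$\dot{\mathcal V}=-2\langle z,Bz\rangle+\alpha\big(\|z\|^2-\|Bp\|^2-\langle p,\nabla U\rangle\big)\le-\alpha\|z\|^2-\alpha(1-\delta)\|p\|^2 .$$

The upper bounds on $\mathcal V$ and $\nabla\mathcal V$ follow from (3), so $\mathcal V$ is a certificate.

Suppose instead that $D\ne0$. By (6) and strong connectivity, there is $\kappa>0$ with $\langle x,Ax\rangle\ge\kappa\|x\|^2$ for all real $x$. For the best such $\kappa$, the ratio $\kappa/\|A\|$ depends on neither $\gamma$ nor $d$. Take $\mathcal V:=\sum_j\mu_jV_j$, with $V_j$ and $y_j$ as in Remark 1. Since $\|y-x\|\le\delta\|x\|$,

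$$\dot{\mathcal V}=-\alpha\langle y,x\rangle-\langle y,Ax\rangle\le-\big(\alpha(1-\delta)+\kappa-\delta\|A\|\big)\|x\|^2 .$$

Thus $\mathcal V$ is a certificate when $\delta\le\kappa/\|A\|$. ∎

*Proof of Lemma 2:* The size of the network enters only through the following fact. The underlying sector bound goes back to [9] for eigenvalues; see [10] for a version for quadratic forms.

**Fact 1.** *If $\|z\|=1$, $\sigma\ge\alpha$ and $\omega\in\mathbb R$, then $|\sigma+\mathrm i\omega+\langle z,Az\rangle|\ge\hat\alpha+\hat\beta|\omega|$.*

To see this, note that $\mu^\top L_0=0$ makes the edge weights $\mu_ja_{jl}$ a circulation. They are therefore a nonnegative combination of simple directed cycles. A cycle of length $n\le N$ contributes $\sum_{r=1}^nz_{j_r}^*(z_{j_r}-z_{j_{r+1}})$ to $\langle z,L_0z\rangle$. By the discrete Fourier transform, this is a nonnegative combination of the numbers $1-\exp(2\pi\mathrm il/n)$. These lie in the convex cone $|\operatorname{Im}\lambda|\sin\beta\le\operatorname{Re}\lambda\cos\beta$. Since $D\ge0$, so does $\lambda:=\langle z,Az\rangle$. Therefore

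$$|\sigma+\mathrm i\omega+\lambda|\ge(\sigma+\operatorname{Re}\lambda)\cos\beta+|\omega+\operatorname{Im}\lambda|\sin\beta\ge\hat\alpha+\hat\beta|\omega|,$$

which proves the fact.

For $\sigma\ge\alpha$, let $M:=\sigma+\mathrm i\omega+A$. By Fact 1, $M\pm\mathrm i$ is invertible. Given $p\ne0$, put

$$F:=(M^2+1)p,\qquad z_\pm:=(M\pm\mathrm i)^{-1}F,\qquad r_\pm:=\|z_\pm\|,\qquad\zeta_\pm:=\langle z_\pm,F\rangle/r_\pm^2 .$$

Then

$$2\mathrm ip=z_--z_+,\qquad\zeta_\pm=\sigma+\mathrm i(\omega\pm1)+\langle z_\pm,Az_\pm\rangle/r_\pm^2 .\tag{11}$$

*Condition (c).* Here $\nabla W(p)=Kp$, with $K$ self-adjoint and $\|K\|\le\delta$. It suffices to show that (5) with $w=0$ is Hurwitz, since it then has a quadratic certificate.

Suppose that it has an eigenvalue $\sigma-\alpha+\mathrm i\omega$ with $\sigma\ge\alpha$. The eigenvector satisfies $q=Mp$, $p\ne0$ and $F=-Kp=\frac{\mathrm i}2K(z_--z_+)$. Take inner products with $z_\pm$. Since $\langle z_\pm,Kz_\pm\rangle$ is real, there are real $t_\pm$ with $|t_\pm|\le\delta/2$ such that

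$$|\zeta_\pm-\mathrm it_\pm|\,r_\pm^2\le\tfrac\delta2\,r_-r_+ .$$

Multiplying these two inequalities and using Fact 1, we get

$$\frac{\delta^2}4\ge\big(\hat\alpha+\hat\beta|\omega-1-t_-|\big)\big(\hat\alpha+\hat\beta|\omega+1-t_+|\big)\ge\hat\alpha\big(\hat\alpha+(2-\delta)\hat\beta\big).$$

This contradicts (c).

*Reduction of (a) and (b) to a frequency inequality.* We use a Popov multiplier. Write (5), with $w=0$, as $\dot x=\mathcal Ax+\mathcal BF$, where $F=-\nabla W(p)$. The matrix $\mathcal A$ is Hurwitz, its eigenvalues being $-\alpha-\lambda\pm\mathrm i$ with $\lambda$ an eigenvalue of $A$. For $\theta>0$, define the quadratic form

$$Q(x,F):=\delta^2\|p\|^2-\|F\|^2-2\theta\hat\beta\operatorname{Re}\langle F,\ q-(A+\alpha)p\rangle .$$

We use the strict Kalman–Yakubovich–Popov lemma [11, Theorem 1]: if $\mathcal A$ has no imaginary eigenvalues and $Q((\mathrm i\omega-\mathcal A)^{-1}\mathcal BF,F)<0$ for all complex $F\ne0$ and all $\omega\in\mathbb R\cup\{\infty\}$, then there is a real symmetric $P$ such that

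$$2x^\top P(\mathcal Ax+\mathcal BF)+Q(x,F)\quad\text{is negative definite in }(x,F).$$

Given such a $P$, let $\mathcal V:=x^\top Px+2\theta\hat\beta\sum_j\mu_jW_j(p_j)$. Since $\|F\|\le\delta\|p\|$, we have $\dot{\mathcal V}\le-k_1\|x\|^2$ for every choice of potentials satisfying (3).

Apply this to the particular choice $W_j=-\delta|p|^2/2$. The system is then linear and Hurwitz, with eigenvalues $-\alpha-\lambda\pm\mathrm i\sqrt{1-\delta}$. Hence $x^\top Px-\theta\hat\beta\delta\|p\|^2$ is positive definite. This form bounds $\mathcal V$ from below for all admissible potentials, so $\mathcal V$ is a certificate.

It remains to verify the frequency condition for some $\theta$. At $\omega=\infty$ it reads $-\|F\|^2<0$. For finite $\omega$ we may assume, by conjugation and scaling, that $\omega\ge0$ and $\|F\|=1$. The response to $F$ satisfies $q-(A+\alpha)p=\mathrm i\omega p$ and $(M^2+1)p=F$, with $\sigma=\alpha$. Put $h_\pm:=\operatorname{Re}\langle z_\pm,F\rangle\in[0,r_\pm]$. By (11), we must show that

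$$J:=\delta^2\|p\|^2+\theta\hat\beta\omega\,(h_+-h_-)<1 .\tag{12}$$

Fact 1 gives $|\zeta_\pm|\ge\hat\alpha+\hat\beta|\omega\pm1|$. Hence

$$|\zeta_+|^2-\hat\beta\omega\operatorname{Re}\zeta_+\ge|\zeta_+|\big(|\zeta_+|-\hat\beta\omega\big)\ge m .$$

Since $\operatorname{Re}\zeta_-\ge\hat\alpha$, we also have

$$|\zeta_-|^2+\hat\beta\omega\operatorname{Re}\zeta_-\ge\hat\alpha^2+\hat\alpha\hat\beta\big(2|\omega-1|+\omega\big)\ge m .$$

Let $c_\pm:=|\zeta_\pm|r_\pm=|\langle z_\pm/r_\pm,F\rangle|$. Multiplying the last two inequalities by $r_+^2$ and $r_-^2$, respectively, gives

$$m\,r_\pm^2\pm\hat\beta\omega h_\pm\le c_\pm^2\le1 .\tag{13}$$

*Condition (a).* Take $\theta:=\delta^2/(2m)<1/2$. By (11), $\delta^2\|p\|^2\le\theta m(r_-^2+r_+^2)$. Then (13) gives $J\le2\theta<1$.

*Condition (b).* We improve the constant by showing that $z_-$ and $z_+$ are nearly orthogonal when both are large. The Hermitian form $\mathcal E(y,z):=\frac12(\langle y,Mz\rangle+\langle My,z\rangle)$ is nonnegative, and $\mathcal E(z_\pm,z_\pm)=h_\pm$. From $Mz_\pm=F\mp\mathrm iz_\pm$ we obtain

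$$2\mathcal E(z_-,z_+)=\langle z_-,F\rangle+\langle F,z_+\rangle-2\mathrm i\langle z_-,z_+\rangle .$$

By Cauchy–Schwarz, $2|\mathcal E(z_-,z_+)|\le2\sqrt{h_-h_+}\le r_-+r_+$. Therefore

$$|\langle z_-,z_+\rangle|\le r_-+r_+ .$$

This has two consequences. First, $c_-^2+c_+^2$ is at most the largest eigenvalue of the Gram matrix of the unit vectors $z_\pm/r_\pm$, so

$$c_-^2+c_+^2\le1+1/r_-+1/r_+ .\tag{14}$$

Second,

$$4\|p\|^2\le r_-^2+r_+^2+2(r_-+r_+)\le(1+\delta)(r_-^2+r_+^2)+2/\delta .$$

Take $\theta:=1-4\varepsilon$. The last estimate gives

$$J\le T_-+T_++\frac\delta2,\qquad T_\pm:=\frac{(1+\delta)\delta^2}4\,r_\pm^2\pm\theta\hat\beta\omega h_\pm .$$

By (b) and (13), $T_\pm\le\theta c_\pm^2\le\theta$. We distinguish three cases.

*Case 1:* $r_-\le2/\varepsilon^2$. Then $T_-\le2\delta^2/\varepsilon^4\le2\varepsilon$.

*Case 2:* $r_->2/\varepsilon^2$ and $r_+\le1/\varepsilon$. Then $\hat\beta|\omega-1|\le|\zeta_-|\le1/r_-<\varepsilon^2/2$, so $\hat\beta\omega\le\varepsilon^2$. Hence $T_+\le\delta^2/(2\varepsilon^2)+\varepsilon\le2\varepsilon$.

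*Case 3:* $r_->2/\varepsilon^2$ and $r_+>1/\varepsilon$. Then (14) gives $T_-+T_+\le\theta(1+2\varepsilon)$.

In every case $J\le\theta+2\varepsilon+\delta/2<1$, which is (12). ∎

*Proof of Lemma 3:* Here $L=L_0$. Let $Z:=\{z\in\mathbb C^N:\sum_j\mu_jz_j=0\}$, where $N$ is now the number of nodes. Both $L$ and its adjoint $L^*$ annihilate the constants and preserve $Z$. By (6), their eigenvalues on $Z$ have positive real parts.

We first show that $L^2$ is not self-adjoint on $Z$. Otherwise $X:=L-L^*$ would satisfy $LX+XL^*=0$ there. The spectra of $L$ and $-L^*$ on $Z$ are disjoint, so this Sylvester equation would give $X=0$, and $G$ would be reversible.

Hence some $z\in Z$ has $\operatorname{Im}\langle z,L^2z\rangle\ne0$. Replacing $z$ by $\bar z$ if needed, we make this number negative. Let $T(s):=(s+\gamma L)^2+1$, and define

$$\mathbf e=(e_j)_j:=T(\mathrm i)z=\gamma^2L^2z+2\mathrm i\gamma Lz\in Z .$$

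For all large $\gamma$,

$$\operatorname{Im}\langle\mathbf e,z\rangle=-\gamma^2\operatorname{Im}\langle z,L^2z\rangle-2\gamma\operatorname{Re}\langle z,Lz\rangle>0 .$$

Fix such a $\gamma$, and scale $z$ so that $\max_j|e_j|=1$. With $\mathbf E:=\operatorname{blockdiag}E(e_j)$, we seek $s$ for which $T(s)+\delta\mathbf E$ is singular.

Split $\mathbb C^N\otimes\mathbb C^2$ into the vectors that are constant in $j$ and the subspace $Z\otimes\mathbb C^2$. On the first summand $T(s)=s^2+1$. On the second, $T(s)$ is invertible near $s=\mathrm i$, because $T(\mathrm i)=\gamma L(\gamma L+2\mathrm i)$. Since $\sum_j\mu_jE(e_j)=0$, the Schur complement on the first summand is

$$(s^2+1)I_2-\delta^2R(s,\delta),$$

with $R$ holomorphic near $(\mathrm i,0)$. The operator $\mathbf E$ maps the constant vector $v$ to $(e_j\bar v)_j$, and $T(\mathrm i)^{-1}\mathbf e=z$ on $Z$. Therefore

$$R(\mathrm i,0)v=\sum_j\mu_jE(e_j)z_j\bar v=\langle\mathbf e,z\rangle\,v .$$

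Substitute $s=\mathrm i+\delta^2\zeta$ and divide the Schur complement by $\delta^2$. As $\delta\to0$, its determinant converges, locally uniformly in $\zeta$, to $\det(2\mathrm i\zeta I_2-R(\mathrm i,0))$. This polynomial vanishes at $\zeta_0:=\langle\mathbf e,z\rangle/(2\mathrm i)$, and $\operatorname{Re}\zeta_0>0$. By Hurwitz's theorem, $T(s)+\delta\mathbf E$ is singular at some $s=\mathrm i+\delta^2(\zeta_0+o(1))$. ∎

*Proof of Lemma 4:* We first choose the trajectory, and then build potentials that produce the force it needs.

Put $\omega_1:=\sqrt{1+\sigma^2}$. Since $\tan\beta<1$, the intermediate value theorem gives $\nu>0$ such that

$$\nu=k\omega_1+\omega_2,\qquad\text{where}\quad\sigma_2:=\sigma+\nu\tan\beta,\quad\omega_2:=\sqrt{1+\sigma_2^2}.$$

Choose $\gamma$ according to (9), and define

$$S_1:=\sigma\omega_1,\qquad S_2:=\sigma_2\omega_2,\qquad\rho:=\sqrt{S_1/(kS_2)} .$$

Identify $\mathbb R^4$ with $\mathbb C^2$, write $p=(\xi,\eta)$, and let

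$$\xi_j(t):=e^{(\sigma+\mathrm i\omega_1)t},\qquad\eta_j(t):=\rho\,e^{(\sigma+\mathrm ik\omega_1)t+2\mathrm i\beta j}.$$

We have $\sigma+\mathrm ik\omega_1+\lambda=\sigma_2-\mathrm i\omega_2$, together with

$$(\sigma+\mathrm i\omega_1)^2+1=2\mathrm iS_1,\qquad(\sigma_2-\mathrm i\omega_2)^2+1=-2\mathrm iS_2 .$$

Thus the trajectory solves (7) exactly when, along it,

$$\nabla W_j(\xi_j,\eta_j)=(-2\mathrm iS_1\xi_j,\ 2\mathrm iS_2\eta_j).\tag{15}$$

The right-hand side has length $\Delta|p_j|$, where

$$\Delta^2:=\frac{4(S_1^2+\rho^2S_2^2)}{1+\rho^2}=\frac{4S_1S_2(kS_1+S_2)}{kS_2+S_1}.\tag{16}$$

On the set $\xi\eta\ne0$, consider the angle

$$\Theta_j:=\arg\eta-k\arg\xi-2\beta j\pmod{2\pi},\qquad\nabla\Theta_j=\Big(-\frac{\mathrm ik\xi}{|\xi|^2},\ \frac{\mathrm i\eta}{|\eta|^2}\Big).$$

Along the trajectory $\Theta_j=0$. By the choice of $\rho$, the right-hand side of (15) is a positive multiple of $\nabla\Theta_j$.

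Take a smooth, compactly supported $\chi:(0,\infty)\to[0,1]$ with $\chi(\rho)=1$. For a positive integer $\ell$, set

$$g(p):=\Delta\,\chi\Big(\frac{|\eta|}{|\xi|}\Big)\frac{|p|}{|\nabla\Theta_j|},\qquad W_j:=\frac g\ell\,\sin(\ell\Theta_j),$$

both extended by zero to $\xi\eta=0$. These functions are positively homogeneous of degree two and smooth away from the origin, so their gradients are Lipschitz. Along the trajectory, $\nabla W_j=g\nabla\Theta_j$ has length $\Delta|p_j|$. Hence (15) holds.

The function $g$ depends only on $|\xi|$ and $|\eta|$, so $\nabla g$ is orthogonal to $\nabla\Theta_j$. By homogeneity we may choose $\ell$ so large that $|\nabla g|\le\ell\Delta|p|$ everywhere. Then

$$|\nabla W_j|^2=g^2|\nabla\Theta_j|^2\cos^2(\ell\Theta_j)+\ell^{-2}|\nabla g|^2\sin^2(\ell\Theta_j)\le\Delta^2|p|^2 .$$

For $k=1$ we take instead $\chi\equiv1$ and $\ell=1$. This gives the quadratic form $W_j=\Delta\operatorname{Im}(e^{-2\mathrm i\beta j}\bar\xi\eta)$, which satisfies (15) and $|\nabla W_j|=\Delta|p|$.

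Finally, let $\sigma,\beta\to0$. From $k+1\le\nu\le k\omega_1+1+\sigma+\nu\tan\beta$ we get $\nu\to k+1$. Hence $\omega_1,\omega_2\to1$, $S_1\sim\sigma$ and $S_2\sim\sigma+(k+1)\beta$. It follows that

$$kS_1+S_2\sim(k+1)(\sigma+\beta),\qquad kS_2+S_1\sim(k+1)(\sigma+k\beta).$$

Substituting these in (16) gives (10). ∎
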